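# The Global Dictionary of Mixed Sparse Sources: Linear Distance Bounds and a Sharp Averaging Threshold

Claude

*Autonomous unpublished manuscript*

A dictionary is often trained on data pooled from several sources, each with its own reference dictionary. Ye, Wang, Xu, and Qian showed that the expected $l_1$-penalized loss has a local minimum near the references when these are extremely close. We locate the global minimizers under the same signal model, for sparsity up to the order of the square root of the number of atoms. With no closeness assumption, their distance to the references is at most linear in the spread of the references, up to a bias term. Below an explicit threshold on the spread, the minimizer is unique and equals the weighted average of the references, up to the bias and a second-order error. Examples show that the threshold and the linear factor are optimal up to absolute constants. We also improve the earlier local radius under exactly the earlier hypotheses.

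## 1. Introduction

Sparse coding represents each signal by a few atoms of a dictionary. When training data come from many subjects, one would like to know how the dictionary learned from all of them relates to the dictionary of each.

Most identifiability theory concerns a single source. Local results for $l_1$ criteria were obtained by Gribonval and Schnass [3], Geng et al. [4], and Wu and Yu [5]. Gribonval, Jenatton, and Bach [2] treated the noisy penalized loss studied here. Global results are available for other formulations. Wang et al. [6] proved uniqueness of the sharp local minimum for complete dictionaries and noiseless signals. Sun and Huang [7] added a volume term to the objective. Peng et al. [8] imposed hard sparsity and restricted isometry on the learned dictionary. For heterogeneous data, Liang et al. [9] separated exactly shared atoms from private ones by matching and averaging, and Dorrell [10] derived necessary conditions for local optimality.

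The closest work is that of Ye et al. [1, Theorem 4]. For $s$-sparse signals and two references with $p$ atoms at Frobenius distance $\zeta$, it gives one local minimum. It requires $\zeta=O(s^{-3/2}p^{-1/2})$, and its radius is at least of order $(sp)^{1/4}\sqrt\zeta$. We know of no later improvement for mixed sources.

Our results have the following features:

(i) They describe every global minimizer, for any number of sources with any weights.

(ii) The distance bound is linear in $\zeta$, with a factor free of the dimensions. It remains informative for $\zeta$ of order $\sqrt p$.

(iii) They identify the minimizer as the average of the references, and determine up to a constant when this stops being true.

The signal model and the closed form of the codes come from [1, 2, 11]. Dual certificates were used for local dictionary identification in [4], and missing and duplicated atoms appear in the analysis of [12]. Our main steps are a fixed-point argument that places a critical point at the average, and a dual certificate that compares this point with an arbitrary dictionary.

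## 2. Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_{1,2}$ is the largest Euclidean norm of a column. The $j$th column of $D$ is $d_j$, and $D_J$ consists of the columns indexed by $J$.

Let $\mathscr D$ be the set of $m\times p$ matrices with unit columns. Define
$$\mu_s(D)=\max_{|J|\le s}\max_{j\notin J}\|D_J^Td_j\|_1,\qquad \operatorname{dist}(D,D')=\min_{\Sigma}\|D\Sigma-D'\|_F,$$
where $\Sigma$ ranges over signed permutation matrices.

For $\lambda>0$, the loss of a signal $x$ is
$$f_x(D)=\min_\beta\ \tfrac12\|x-D\beta\|^2+\lambda\|\beta\|_1 .$$
It is continuous in $D$ and invariant under signed permutations. Call $u$ *feasible* for $D$ if $\|D^Tu\|_\infty\le\lambda$. Weak duality gives
$$f_x(D)\ge\langle u,x\rangle-\tfrac12\|u\|^2\quad\text{for every feasible }u.\tag{1}$$

The letter $C$ denotes absolute constants that may change from line to line. They do not depend on the small absolute constant $c$, which is chosen last.

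## 3. Global Minimizers with Mixed Signals

Source $i\in\{1,\dots,N\}$ has a reference $D^i\in\mathscr D$ and generates $x=D^i\alpha+\varepsilon$. Let $J$ be the support of $\alpha$ and $\xi=\operatorname{sign}(\alpha)$.

**Assumption 1** (signal model of [1, 2]). In each source, $J$ is uniform among the $s$-subsets of $\{1,\dots,p\}$. Conditionally on $J$,
$$\mathbb E\,\alpha_J\alpha_J^T=m_2I,\quad \mathbb E\,\alpha_J\xi_J^T=m_1I,\quad \mathbb E\,\xi_J\xi_J^T=I,\quad \mathbb E\,\varepsilon\alpha_J^T=\mathbb E\,\varepsilon\xi_J^T=0,$$
and $\mathbb E\,\varepsilon\varepsilon^T$ is a multiple of $I$. Almost surely, $\min_{j\in J}|\alpha_j|\ge\underline\alpha>0$, $\|\alpha\|\le M_\alpha$, and $\|\varepsilon\|\le M_\varepsilon$. These parameters are common to all sources.

No independence is assumed. Note that $\underline\alpha\le m_1\le\sqrt{m_2}\le M_\alpha/\sqrt s$ and $m_2\le M_\alpha m_1$.

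**Definition 2** (mixed loss and spread). A mixed signal is drawn from source $i$ with probability $w_i>0$. Let $f_i$ be the expectation of $f_x$ in source $i$, and let $f=\sum_iw_if_i$. Put
$$V(D)=\Big(\sum_iw_i\operatorname{dist}(D,D^i)^2\Big)^{1/2},\qquad\sigma=\min_{\mathscr D}V,$$
$$\bar D=\sum_iw_iD^i,\qquad\rho=\max_{i,i'}\|D^i-D^{i'}\|_{1,2}.$$

We also use the parameters
$$\theta=\frac sp,\quad L=\max_i\|D^i\|,\quad\nu=\theta L^2,\quad K=\frac{M_\alpha}{\sqrt s\,m_1},$$
$$\Lambda=\frac{m_2}{\lambda m_1},\quad b=\frac\nu\Lambda,\quad\rho_*=\frac{\lambda}{\sqrt sM_\alpha}.$$
Here $K\ge1$ measures the dynamic range of the coefficients, and $b$ is the scale of the bias per atom.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Suppose Assumption 1 holds and*
$$\max_i\mu_s(D^i)\le\tfrac14,\qquad\lambda\le\tfrac14\underline\alpha,\qquad M_\varepsilon\le\tfrac1{100}\lambda,\qquad KsL^2\le c\sqrt p.\tag{2}$$

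*(a) Whatever the distances between the references, every $D\in\mathscr D$ with $f(D)\le\min_{\mathscr D}f+\eta$ satisfies*
$$V(D)\le55\sqrt\Lambda\,\big(\sigma+C\sqrt p\,b\big)+45\sqrt{\frac{\eta}{\lambda\theta m_1}}.\tag{3}$$

*(b) If $\rho\le c\rho_*$, then $f$ has a global minimizer $\widehat D$ on $\mathscr D$ with*
$$\|\widehat D-\bar D\|_{1,2}\le C(s\rho^2+b).\tag{4}$$
*It is unique up to signed permutations. More precisely, for all $D\in\mathscr D$,*
$$\frac{\lambda\theta m_1}{2000}\operatorname{dist}(D,\widehat D)^2\le f(D)-f(\widehat D)\le\frac32\theta m_2\operatorname{dist}(D,\widehat D)^2.\tag{5}$$

To compare this with [1], write the quantities $C_{\min}\bar\lambda$ and $C_{\max}\bar\lambda$ of that paper as
$$r_{\min}=\frac{24\theta}\Lambda\max_i(\|D^i\|+1)\|(D^i)^TD^i-I\|_F,\qquad r_{\max}=\frac{2\lambda}{7M_\alpha}\min_i\big(1-2\mu_s(D^i)\big).$$
A radius $r$ allowed in [1] satisfies $r_{\min}+\zeta<r<r_{\max}\le1/(14\sqrt s)$. Condition (11) of that paper also implies
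$$r\,(r-\zeta-r_{\min})>8\sqrt{sp}\,\zeta,\tag{6}$$
because the factor $\pi$ there obeys $\|D^1-D^2\|_{1,2}\le(\pi/p)\|D^1-D^2\|_F$ and is therefore at least $\sqrt p$.

(i) If all references are within $\zeta$ of each other, then $\sigma\le\zeta$ and $\operatorname{dist}(D,D^i)\le V(D)+\zeta$. Hence (3) places every global minimizer within $C\sqrt\Lambda(\zeta+\sqrt p\,b)$ of every reference.

(ii) Under (2), every pair of references allowed by (6) falls under part (b). For bounded $K$ and $\Lambda$, that part allows $\zeta$ of order $\sqrt p/s$, which is larger than in [1] by a factor of order $p\sqrt s$.

(iii) For tight frames with $p\ge2m$, we have $\|D^TD-I\|_F^2\ge pL^2/2$. The requirement $r_{\min}<r_{\max}$ then forces $KsL^2\le C(m_2/m_1^2)\sqrt{p/s}$. For bounded $K$, the last condition in (2) is weaker than this by a factor of order $\sqrt s$.

**Remark 4.** We have not optimized $c$, and the proof makes it very small. Our noise bound is smaller than that of [1] by a constant factor. For nearly orthogonal references, [1] also allows larger $s$. Theorem 11 improves [1] in all these remaining cases, and Theorem 10(c) shows that the local minimum of [1] is not always global.

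**Remark 5.** A global minimizer of the empirical loss $F_Y$ satisfies (3) with $\eta=2\sup_{\mathscr D}|F_Y-f|$. Bounds on this deviation are given in [13].

We now prove Theorem 3. The following consequences of (2) will be used repeatedly:
$$\theta\le\nu,\qquad K^2s\nu\le K^2p\nu^2\le c^2,\qquad\Lambda\ge4,\qquad\rho_*\le\min\Big(\frac1{4s},\frac1\Lambda\Big),\qquad b\le Ks\nu\rho_*\le c^2\rho_*.\tag{7}$$

### 3.1. Sparse Codes and Random Supports

For $A\in\mathscr D$ with $\mu=\mu_s(A)\le1/3$, put $n=x-A\alpha$ and $G=A_J^TA_J$. Let $P$ be the orthogonal projector onto the range of $A_J$. By the Neumann series, both the spectral norm and the $l_\infty$ operator norm of $G^{-1}$ are at most $1/(1-\mu)\le3/2$. Define $\beta$, supported on $J$, and $u$ by
$$\beta_J=G^{-1}(A_J^Tx-\lambda\xi_J),\qquad u=x-A\beta=(I-P)n+\lambda A_JG^{-1}\xi_J.\tag{8}$$
Let $\Pi_j=I-a_ja_j^T$, and let $\Gamma=\Gamma(A)$ be the matrix with columns $\Gamma_j=\Pi_j\,\mathbb E[\beta_ju]$.

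**Lemma 6.** *Suppose Assumption 1 holds, $\lambda\le\underline\alpha/4$, and $\|n\|\le(1-2\mu)\lambda$ almost surely. Then $\beta$ attains $f_x(A)$, $\operatorname{sign}\beta=\xi$, and $\frac12|\alpha_j|\le|\beta_j|\le\frac32|\alpha_j|$. Moreover, for all $D\in\mathscr D$,*
$$f(D)-f(A)\le-\langle\Gamma,D-A\rangle+\tfrac32\theta m_2\|D-A\|_F^2.\tag{9}$$

*Proof.* The first part is the usual exact recovery argument [2, 11]. We have $\beta_J-\alpha_J=G^{-1}(A_J^Tn-\lambda\xi_J)$, so $\|\beta-\alpha\|_\infty\le2\lambda\le\underline\alpha/2$. Further, $A_J^Tu=\lambda\xi_J$, and for $l\notin J$,
$$|\langle a_l,u\rangle|\le\lambda\Big(1-2\mu+\frac\mu{1-\mu}\Big)\le\lambda.$$
These are the optimality conditions for $\beta$. They also show that $u$ gives equality in (1) for $A$.

Using the code $\beta$ with the dictionary $D$ gives
$$f_x(D)-f_x(A)\le-\langle u,(D-A)\beta\rangle+\tfrac12\|(D-A)\beta\|^2.$$
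Since $\mathbb E[\beta_ju]=\Gamma_j+\lambda\,\mathbb E|\beta_j|\,a_j$, the first term has expectation
$$-\langle\Gamma,D-A\rangle+\frac\lambda2\sum_j\mathbb E|\beta_j|\,\|d_j-a_j\|^2\le-\langle\Gamma,D-A\rangle+\tfrac3{16}\theta m_2\|D-A\|_F^2.$$
Given $J$ and a unit vector $t$, the root mean square of $\langle t,\beta_J\rangle$ is at most $\sqrt{m_2}+2\lambda\le\frac32\sqrt{m_2}$, by the formula for $\beta_J-\alpha_J$ and Assumption 1. So the second term has expectation at most $\frac98\theta m_2\|D-A\|_F^2$. ∎

Fix $\tau=10^{-4}$. For $z\in\mathbb R^p$, write $T(z)=\|z_J\|_1-\|z_J\|_\infty$.

**Lemma 7.** *If $s\theta\|z\|^2\le\tau^2/(50e)$, then $\mathbb P(T(z)>\tau)\le C\theta^2\|z\|^4$. If also $z_j=0$, then $\mathbb P(j\in J,\ \|z_J\|_1>\tau)\le C\theta^2\|z\|^2$.*

*Proof.* For $1\le r\le s$, let $t_r=\frac\tau5\big((rs)^{-1/2}+r^{-3/2}\big)$, so that $\sum_rt_r\le\tau$. Let $\mathcal E_r$ be the event that $J$ contains at least $r$ indices $l$ with $|z_l|>t_r$.

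There are at most $\|z\|^2/t_r^2$ such indices, and a given $r$-set lies in $J$ with probability at most $\theta^r$. Thus $\mathbb P(\mathcal E_r)\le x_r^r$, where
$$x_r=\frac{e\theta\|z\|^2}{rt_r^2}\le\min\big(\tfrac12,\ Cr^2\theta\|z\|^2\big).$$
If $z_j=0$, the same count gives $\mathbb P(\mathcal E_r,\ j\in J)\le\theta x_r^r$.

Ordering the entries of $z_J$ by magnitude shows that $T(z)>\tau$ implies $\mathcal E_r$ for some $r\ge2$, and that $\|z_J\|_1>\tau$ implies $\mathcal E_r$ for some $r\ge1$. Sum the bounds $x_r^r\le2^{2-r}x_r^2$ and $x_r^r\le2^{1-r}x_r$, respectively. ∎

### 3.2. From a Critical Point to a Global Minimizer

For the rest of Section 3, assume (2). Call $A\in\mathscr D$ *admissible* if $\mu_s(A)\le1/3$, $\|A\|\le4L$, and $\|n\|\le\lambda/50$ almost surely. In a mixture, $n$ contains the term $(D^i-A)\alpha$. It is therefore important that the next lemma allows $n$ to depend arbitrarily on $\alpha$.

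**Lemma 8.** *If $A$ is admissible and $\Gamma(A)=0$, then for every $D\in\mathscr D$,*
$$f(D)-f(A)\ge\frac{\lambda\theta m_1}{2000}\operatorname{dist}(D,A)^2.$$

*Proof.* **Step 1: sorting the atoms.** When $\langle d_k,a_j\rangle\ne0$, write
$$d_k=\pm\frac{a_j+h_{kj}}{\sqrt{1+\|h_{kj}\|^2}},\qquad h_{kj}\perp a_j.$$
Say that $d_k$ is *attached* to $j$ if $\|h_{kj}\|\le1/4$. An atom is attached to at most one index, since $2\arctan\frac14<\arccos\frac13$.

Let $I_0,I_1,I_2$ be the sets of indices with no, exactly one, and at least two attached atoms. Put $q=|I_0|$. Counting atoms gives $|I_1|+2|I_2|\le p$, so $|I_2|\le q$. Relabel $D$ so that $d_j$ is attached to $j$ for each $j\in I_1$, and put
$$h_j=h_{jj},\qquad\Phi^2=q+\sum_{j\in I_1}\|h_j\|^2.$$
There are at most $2q$ other atoms. With a suitable sign, each contributes at most $2$ to $\|D-A\|_F^2$. Hence $\operatorname{dist}(D,A)^2\le4\Phi^2$.

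**Step 2: good supports.** Let $\Omega$ be the event that both of the following hold.

- For every $j\in I_1$, we have $T(A^Th_j)\le\tau$, and also $\|A_J^Th_j\|_1\le\tau$ if $j\in J$.
- For every $k\notin I_1$, we have $T(A^Td_k)\le\tau$, and also $\|A_J^Th_{kj}\|_1\le\tau$ for every $j\in J$ with $|\langle d_k,a_j\rangle|>1/2$.

For each $k$, at most $64L^2$ indices $j$ have $|\langle d_k,a_j\rangle|>1/2$, and these have $\|h_{kj}\|<\sqrt3$. By (7), Lemma 7 applies to all the vectors above. A union bound gives
$$\mathbb P(\Omega^c)\le C\sum_{j\in I_1}\big(\nu^2\|h_j\|^4+\theta\nu\|h_j\|^2\big)+Cq(\nu^2+L^2\theta\nu)\le C\nu^2\Phi^2.\tag{10}$$
Let $W$ be the matrix with entries $\langle h_j,a_l\rangle$ for $j\in J\cap I_1$ and $l\in J$. Its entries with $j=l$ vanish, so
$$\mathbb E\|W\|_F^2\le\theta^2\|A\|^2\Phi^2\le16\theta\nu\Phi^2.\tag{11}$$

**Step 3: a feasible vector on $\Omega$.** For $y\in\mathbb R^J$ with $\|y\|_\infty\le1/50$, put $u'=u+\lambda A_JG^{-1}y$. By (8), for every vector $h$,
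$$A_J^Tu'=\lambda(\xi_J+y),\qquad|\langle h,u'\rangle|\le\lambda\big(\tfrac1{50}\|h\|+1.53\,\|A_J^Th\|_1\big).\tag{12}$$
Choose $y$ so that, for $j\in J$,
$$y_j=\begin{cases}\xi_j/50,&j\in I_0,\\ \xi_j\|h_j\|^2/5-\langle h_j,u'\rangle/\lambda,&j\in I_1,\\-\xi_j/1000,&j\in I_2.\end{cases}\tag{13}$$
The right side maps the cube $\|y\|_\infty\le1/50$ into itself, because $\frac1{80}+\frac1{200}+1.53\tau<\frac1{50}$. It is an $l_\infty$ contraction with factor at most $1.5\tau$. Thus (13) has a unique solution in the cube.

We check that $|\langle d_k,u'\rangle|\le\lambda$ for every $k$. There are four cases.

- If $k\in I_1\cap J$, then $\langle a_k+h_k,u'\rangle=\lambda\xi_k(1+\|h_k\|^2/5)$, and $1+\|h_k\|^2/5\le\sqrt{1+\|h_k\|^2}$.
- If $k\in I_1\setminus J$, then $\|A_J^Td_k\|_1\le\frac13+\frac14+\tau<0.6$, and (12) suffices.
- If $k\notin I_1$ and $\|A_J^Td_k\|_\infty\le\frac12$, then $\|A_J^Td_k\|_1\le\frac12+\tau$, and (12) again suffices.
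- Otherwise, $k\notin I_1$ and $|\langle d_k,a_j\rangle|>\frac12$ for some $j\in J$. With $t=\|h_{kj}\|$, it is enough by (12) to show $|\xi_j+y_j|+2\tau\le\sqrt{1+t^2}-t/50$. If $t>\frac14$, the right side exceeds $1.025$, while $|\xi_j+y_j|\le1.02$. If $t\le\frac14$, then $j\in I_2$, so $|\xi_j+y_j|=0.999$, while the right side is at least $\sqrt{1-50^{-2}}>0.9996$.

**Step 4: the value of this vector.** For every signal, define
$$S=\sum_{j\in I_1}\Big(\frac\lambda5|\beta_j|\|h_j\|^2-\beta_j\langle h_j,u\rangle\Big)+\frac\lambda{50}\sum_{j\in I_0}|\beta_j|-\frac\lambda{1000}\sum_{j\in I_2}|\beta_j|.$$
We have $\mathbb E[\beta_j\langle h_j,u\rangle]=\langle h_j,\Gamma_j\rangle=0$ and $\frac12\theta m_1\le\mathbb E|\beta_j|\le\frac32\theta m_1$. Together with $|I_2|\le q$, these give
$$\mathbb ES\ge0.008\,\lambda\theta m_1\Phi^2.\tag{14}$$

On $\Omega$, apply (1) to $u'$. Using $x-u=A\beta$ and then (13), we obtain
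$$\begin{aligned}f_x(D)-f_x(A)&\ge\lambda\langle y,\beta_J\rangle-\tfrac12\lambda^2y^TG^{-1}y\\&=S-\lambda\beta_{J\cap I_1}^TWG^{-1}y-\tfrac12\lambda^2y^TG^{-1}y\\&\ge S-C\lambda M_\alpha\|W\|_F\|y\|-\tfrac3{16}\lambda m_1\|y\|^2.\end{aligned}\tag{15}$$
For $j\in J\cap I_1$, (13) gives $|y_j|\le0.07\|h_j\|+|(WG^{-1}(\xi_J+y))_j|$. Therefore
$$\|y\|^2\le0.01\sum_{j\in J\cap I_1}\|h_j\|^2+5s\|W\|_F^2+\frac{|J\setminus I_1|}{2500}.$$
By (7) and (11), $\mathbb E[\|y\|^2\mathbf 1_\Omega]\le\theta\Phi^2/50$ when $c$ is small.

On $\Omega^c$, use $f_x(D)\ge0$ and $f_x(A)\le\frac12\|n\|^2+\lambda\|\alpha\|_1\le2\lambda\sqrt sM_\alpha$. By (8), also $|S|\le C\lambda\sqrt sM_\alpha(1+\|W\|_F)$. So on this event
$$f_x(D)-f_x(A)\ge S-C\lambda\sqrt sM_\alpha(1+\|W\|_F^2).\tag{16}$$

Take expectations in (15) and (16). By (10), (11), (14), and the Cauchy–Schwarz inequality,
$$f(D)-f(A)\ge\lambda\theta m_1\Phi^2\big(0.008-0.004-CK\sqrt{s\nu}-CKp\nu^2\big).$$
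By (7), the bracket is at least $0.002$ for small $c$. Since $\Phi^2\ge\operatorname{dist}(D,A)^2/4$, the lemma follows. ∎

### 3.3. A Critical Point at the Average

**Lemma 9.** *Let $A\in\mathscr D$ satisfy $\|A\|\le4L$ and $\|A-D^i\|_{1,2}\le\rho'\le\rho_*/100$ for all $i$. Then $A$ is admissible, and*
$$\frac{\Gamma_j}\theta=\sum_iw_i\big(m_2\langle d_j^i,a_j\rangle-\lambda m_1\big)\Pi_jd_j^i+m_2r_j,\tag{17}$$
*where $r_j\perp a_j$ and $\|r_j\|\le C\big(\min(s\rho'^2,\nu)+b\big)$.*

*Proof.* Admissibility follows from $\mu_s(A)\le\frac14+2s\rho'\le\frac13$ and $\|n\|\le M_\varepsilon+\rho'\sqrt sM_\alpha\le\lambda/50$.

Fix a source $i$ and a unit vector $z\perp a_j$, and condition on $j\in J$. Put $\Delta=D^i-A$ and $J'=J\setminus\{j\}$. Let $e_j$ be the coordinate vector in $\mathbb R^J$, let $\phi=A_JG^{-1}e_j$, and define
$$v^1=\Delta_J^T(I-P)z,\quad v^2=(D_J^i)^T\phi,\quad v^3=G^{-1}A_J^Tz,\quad v^4=G^{-1}e_j.$$
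By (8),
$$\langle z,u\rangle=\langle v^1,\alpha_J\rangle+\langle(I-P)z,\varepsilon\rangle+\lambda\langle v^3,\xi_J\rangle,\qquad\beta_j=\langle v^2,\alpha_J\rangle+\langle\phi,\varepsilon\rangle-\lambda\langle v^4,\xi_J\rangle.$$
Since $\phi\perp(I-P)z$, Assumption 1 gives
$$\mathbb E[\beta_j\langle z,u\rangle\mid J]=m_2\langle v^1,v^2\rangle+\lambda m_1\big(\langle v^3,v^2\rangle-\langle v^1,v^4\rangle\big)-\lambda^2\langle v^3,v^4\rangle.\tag{18}$$

For a fixed matrix $M$ and vector $h$, we have $\mathbb E\|M_{J'}^Th\|^2\le\theta\|M^Th\|^2$. The vectors
$$\omega=A_J^Tz,\qquad\gamma=(G-I)e_j,\qquad\psi=A_J^T\Pi_jd_j^i$$
vanish at coordinate $j$. Their root mean square norms are therefore at most $C\sqrt\nu$, $C\sqrt\nu$, and $C\rho'\sqrt\nu$, respectively.

Using $G^{-1}e_j=e_j-G^{-1}\gamma$, we find
$$v_j^1=\langle d_j^i,z\rangle-\psi^TG^{-1}\omega,\qquad v_j^2=\langle d_j^i,a_j\rangle-\psi^TG^{-1}\gamma,$$
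$$v_j^3=-\omega^TG^{-1}\gamma,\qquad v_j^4=1+\gamma^TG^{-1}\gamma.$$
These four numbers are bounded by $C$. The terms containing $G^{-1}$ have mean absolute value at most $C\nu\rho'$ in the first line and $C\nu$ in the second.

On $J'$, the vectors $v^3$ and $v^4$ agree with $G^{-1}\omega$ and $-G^{-1}\gamma$, so these restrictions have root mean square norm at most $C\sqrt\nu$. The other two restrictions are
$$v_{J'}^1=\Delta_{J'}^T(z-A_JG^{-1}\omega),\qquad v_{J'}^2=\Delta_{J'}^T(a_j-A_JG^{-1}\gamma).$$
Since $\|\Delta\|\le5L$ and $\|\Delta_{J'}\|\le\sqrt s\rho'\le1$, their root mean square norms are at most $C\min(\sqrt s\rho',\sqrt\nu)$.

Consequently, the mean of (18) differs from $(m_2\langle d_j^i,a_j\rangle-\lambda m_1)\langle d_j^i,z\rangle$ by at most
$$C\big(m_2\min(s\rho'^2,\nu)+m_2\nu\rho'+\lambda m_1\nu\big).$$
Here $\nu\rho'\le b$ and $\lambda m_1\nu=m_2b$. Averaging over $i$ and taking the supremum over $z$ proves the claim. ∎

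*Proof of Theorem 3.* We begin with (b). Let $\delta=C_1(s\rho^2+b)$, where $C_1$ is an absolute constant fixed below. Consider the nonempty compact convex set
$$\mathscr C=\{Z\in\mathbb R^{m\times p}:\|Z-\bar D\|_{1,2}\le\delta,\ \|Z\|\le3L\}.$$
By (7), $\delta\le2C_1c^2\rho_*$. For $Z\in\mathscr C$, let $A$ be obtained by normalizing the columns of $Z$. When $c$ is small, these columns have norm at least $3/4$, and Lemma 9 applies with $\rho'=2(\delta+\rho)$.

Let $R$ be the matrix with columns $r_j$, and define
$$\Psi(Z)=\sum_iw_iD^iT_i+\frac{m_2}{m_2-\lambda m_1}R,\qquad T_i=\operatorname{diag}_j\Big(\frac{m_2\langle d_j^i,a_j\rangle-\lambda m_1}{m_2-\lambda m_1}\Big).$$
This map is continuous by (8) and (17). The diagonal entries of $T_i$ lie in $[1-\rho'^2,1]$. Therefore $\|\Psi(Z)\|\le L+C\sqrt p\,\nu\le3L$, and
$$\|\Psi(Z)-\bar D\|_{1,2}\le C_2(s\rho'^2+b)\le C_2(8s\rho^2+b)+8C_2s\delta^2,$$
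where $C_2$ does not depend on $C_1$. Take $C_1=16C_2$, and then take $c$ so small that $16C_2s\delta\le1$. Now $\Psi$ maps $\mathscr C$ into itself, so Brouwer's theorem gives a fixed point $Z$.

For the corresponding $A$, (17) yields $\Gamma_j=\theta(m_2-\lambda m_1)\Pi_jz_j=0$. Lemma 8 and (9) then give (5) with $\widehat D=A$. Finally, $1\ge\|\bar d_j\|\ge\langle\bar d_j,d_j^1\rangle\ge1-\rho^2/2$. Thus $\|a_j-\bar d_j\|\le2\delta+\rho^2/2$, which is (4).

For (a), apply (b) to each source alone. We obtain minimizers $A^i$ of $f_i$ with $\|A^i-D^i\|_F\le C\sqrt p\,b$. Define $V'$ like $V$, with $A^i$ in place of $D^i$, so that $|V-V'|\le C\sqrt p\,b$. Averaging (5) over the sources gives, for all $D\in\mathscr D$,
$$\frac{\lambda\theta m_1}{2000}V'(D)^2\le f(D)-\sum_iw_if_i(A^i)\le\frac32\theta m_2V'(D)^2.$$
Use the lower bound at the given $D$ and the upper bound at a minimizer of $V$. This gives
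$$V'(D)^2\le3000\Lambda\big(\sigma+C\sqrt p\,b\big)^2+\frac{2000\,\eta}{\lambda\theta m_1},$$
and (3) follows. ∎

## 4. Sharpness of the Conditions

Above the averaging threshold, it can pay to give up a shared atom and use its place for the direction in which the sources differ. This mechanism gives the first two statements below.

**Theorem 10.** *There are noiseless models satisfying Assumption 1, with $K=1$, that have the following properties.*

*(a) Fix $s=1$ or any even $s$, and let $p\to\infty$. Then (2) holds, $\rho=16\rho_*$, and $s\rho^2+b\to0$, but every global minimizer satisfies $\|\widehat D-\bar D\|_{1,2}\ge1/(11\sqrt s)$.*

*(b) Fix $\Lambda\ge10^6$, and let $p\to\infty$. Then (2) holds, $\sigma\le16/\sqrt\Lambda$, and $\sqrt p\,b\to0$, but every global minimizer satisfies $V(\widehat D)\ge0.08\ge\sqrt\Lambda\,\sigma/200$.*

*(c) For large even $s$, there is a single source that satisfies the hypotheses of Theorem 11 with $r=2r_{\min}$, and satisfies (2) with $c$ replaced by $101$. No local minimum within Frobenius distance $r$ of its reference is global.*

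*Proof.* We always take $\alpha=\xi$. With probability $1/s$, the entries of $\xi_J$ all equal one uniform random sign. Otherwise, $\xi_J$ is uniform among sign vectors with sum zero. For even $s$, distinct entries have correlation $\frac1s-(1-\frac1s)\frac1{s-1}=0$. So Assumption 1 holds with $m_1=m_2=\underline\alpha=1$ and $M_\alpha=\sqrt s$.

For (a), let $a_1,\dots,a_p,g$ be orthonormal. Put $\lambda=p^{-1/3}$, $\epsilon=8\lambda/s$, and $\kappa=\sqrt{1-\epsilon^2}$. Mix equally the two references with atoms $\kappa a_j\pm\epsilon g$. Then $\bar D=\kappa A$, $\rho=16\rho_*$, $\mu_s=s\epsilon^2$, and $L^2\le1+64p^{1/3}$. Hence (2) holds for large $p$.

A signal has the form $x=\kappa A\xi+tg$. Here $t$ is symmetric given $\xi$, $|t|\in\{0,8\lambda\}$, and $\mathbb Et^2=64\lambda^2/s$.

Suppose $\|D-A\|_{1,2}\le1/(10\sqrt s)$. Put $k_j=\langle d_j,g\rangle/\langle d_j,a_j\rangle$, so that $\|k_J\|\le1/9$, and let
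$$u=\lambda A\xi+t(g-A_Jk_J),\qquad\chi=\sum_{j,l\in J,\ j\ne l}|\langle d_j,a_l\rangle|.$$
For $l\notin J$, we have $a_l\perp u$ and $\|u\|\le10\lambda\sqrt s$, so $|\langle d_l,u\rangle|\le\lambda$. For $j\in J$, we have $|\langle d_j,u\rangle|\le\lambda(1+2\chi)$. Thus $u/(1+2\chi)$ is feasible.

Put $\ell=s(\lambda\kappa-\lambda^2/2)$. Averaged over the sign of $t$, the value $\langle u,x\rangle-\frac12\|u\|^2$ equals $\ell+t^2(1-\|k_J\|^2)/2$. By (1), the same average of $f_x(D)$ is at least
$$\ell+0.49\,t^2-O_s(\lambda\chi).\tag{19}$$

On the other hand, any dictionary $D'$ containing $A_J$ and $g$ can use the coefficients $(\kappa-\lambda)\xi_J$ and $t$. This gives
$$f_x(D')\le\ell+\lambda|t|=\ell+t^2/8.\tag{20}$$
Let $D'$ be $A$ with $a_p$ replaced by $g$. We have $\mathbb E\chi\le\theta^2p^{3/2}$ and $\mathbb P(p\in J)=\theta$. Uniformly in $D$, therefore,
$$f(D)-f(D')\ge\frac{21\lambda^2}s-O_s\big(\lambda p^{-1/2}+p^{-1}\big)>0$$
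for large $p$. Since $\|\bar D-A\|_{1,2}\to0$, (a) follows.

For (b), take $s=1$ and $\lambda=1/\Lambda$. Let $a_1,\dots,a_5$ be unit vectors with pairwise inner products $-1/4$, so that their sum is zero. Let $a_6,\dots,a_p,g$ be orthonormal and orthogonal to them. Form two equally weighted references by tilting $n_0=\lceil1/\lambda\rceil$ of the atoms $a_6,\dots,a_p$ as in (a), with $\epsilon=8\lambda$.

Both references are within $\sqrt{2n_0}\,\epsilon\le16\sqrt\lambda$ of $A$ in Frobenius norm. Also $\mu_1=1/4$ and $L\le2$. Hence $\sigma\le16\sqrt\lambda$, (2) holds for large $p$, and $\sqrt p\,b\to0$.

Let $D'$ be $A$ with $a_5$ replaced by $g$, and suppose $\|D-A\|_{1,2}\le1/10$. For signals from tilted atoms, (19) and (20) apply with $\chi=0$. For $x=\pm a_5$, we have $f_x(D')\le4\lambda$. For every other signal, taking $u=\lambda x$ in (1) gives $f_x(D)\ge\lambda-\lambda^2/2=f_x(D')$. Therefore
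$$p\big(f(D)-f(D')\big)\ge21n_0\lambda^2-4\lambda>0.$$
So every global minimizer has $\operatorname{dist}(\widehat D,A)>1/10$, and $V(\widehat D)\ge0.1-16\sqrt\lambda\ge0.08$.

For (c), take $p=s^2$, $\lambda=1/4$, and $\epsilon=10/s$. Let the reference $A$ have atoms $a_j=\sqrt{1-\epsilon^2}\,e_j+\epsilon g$, where $e_1,\dots,e_p,g$ are orthonormal. Then $\mu_s(A)=100/s$, $L^2\le101$, $r_{\min}=O(1/s)$, and $r_{\max}\sim1/(14\sqrt s)$. The stated hypotheses therefore hold for large $s$.

Let $\widehat A$ be a local minimum within $r=2r_{\min}$ of $A$. Both $\mu_s(\widehat A)\le\mu_s(A)+3\sqrt s\,r$ and $\|x-\widehat A\alpha\|\le\sqrt s\,r$ tend to zero, so Lemma 6 applies at $\widehat A$. Local minimality and (9) force $\Gamma(\widehat A)=0$. Then (9) gives $f(\widehat A)\ge f(A)-\frac32\theta r^2$.

Now let $D'$ be $A$ with $a_p$ replaced by $g$, and start from the code (8) for $A$. Deleting $\beta_p$ raises the cost by $\beta_p^2/2\le9/8$, and only when $p\in J$. With probability $1/s=\theta$, all signs agree. In that case, the component along $g$ of the residual $u+\beta_pa_p$ has magnitude at least
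$$\frac{\lambda\epsilon s}{1+(s-1)\epsilon^2}=(10-o(1))\lambda.$$
The best coefficient for $g$ then lowers the cost by at least $(9\lambda)^2/2-o(1)=81/32-o(1)$. Hence $f(D')\le f(A)-\theta<f(\widehat A)$ for large $s$. ∎

## 5. A Linear Radius under the Earlier Hypotheses

We finally drop (2) and return to the hypotheses of [1], with the same constants.

**Theorem 11.** *Suppose Assumption 1 holds and $\lambda\le\underline\alpha/4$. Suppose that for all $i,i'$,*
$$\mu_s(D^i)\le\tfrac14,\qquad s\le\frac p{16(\|D^i\|+1)^2},\qquad\|D^i-D^{i'}\|_F\le\zeta.$$
*If $r>r_{\min}+5\zeta$ and $M_\varepsilon<\frac72M_\alpha(r_{\max}-r)$, then $f$ has a local minimum $\widehat D$ with $\|\widehat D-D^i\|_F<r$ for every $i$.*

Since $r<1/14$, (6) implies $r>r_{\min}+5\zeta$. Every radius allowed in [1] is thus allowed here, and the square-root dependence on $\zeta$ becomes linear.

*Proof.* We use the following single-source estimate of [2], in the form recorded in [1, (19)]. Under these hypotheses, if $D\in\mathscr D$ and $d=\|D-D^i\|_F\in(r_{\min},r]$, then
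$$f_i(D)-f_i(D^i)\ge\tfrac18\theta m_2\,d(d-r_{\min}).\tag{21}$$

We also need an upper bound. Since $M_\varepsilon<(1-2\mu_s(D^i))\lambda$, Lemma 6 applies to source $i$ with $A=D^i$. The identity (18) uses only (8) and Assumption 1. Here $v^1=0$ and $v^2=e_j$, so its right side is
$$-\lambda\,\omega^T\big((m_1-\lambda)G^{-1}-\lambda G^{-2}\big)\gamma,$$
which has magnitude at most $2\lambda m_1\|\omega\|\|\gamma\|$. The Cauchy–Schwarz inequality gives
$$\|\Gamma\|_F\le2\lambda m_1\theta^2\|A\|\,\|A^TA-I\|_F\le\tfrac18\theta m_2r_{\min}.$$
With $f_*=\sum_iw_if_i(D^i)$, (9) now yields
$$f(D^1)-f_*\le\tfrac18\theta m_2\big(r_{\min}\zeta+12\zeta^2\big).$$

As in [1], minimize $f$ over the compact set of dictionaries within distance $r$ of every reference. This set contains $D^1$. If a point $D$ of the set has distance exactly $r$ from one reference, then all its distances to the references lie in $[r-\zeta,r]$. By (21),
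$$f(D)-f_*\ge\tfrac18\theta m_2(r-\zeta)(r-\zeta-r_{\min})>\tfrac18\theta m_2\cdot4\zeta(r_{\min}+4\zeta)\ge f(D^1)-f_*.$$
Hence a minimizer has all distances strictly below $r$, and it is a local minimum on $\mathscr D$. ∎

## 6. Conclusion

We located the global minimizers of the expected sparse coding loss for mixed sources. Under (2), they lie within order $\sqrt\Lambda$ times the spread of the references, up to a bias term. When corresponding atoms differ by at most a small multiple of $\lambda/(\sqrt sM_\alpha)$, the minimizer is unique and agrees with the weighted average to the accuracy (4). Both scales are optimal up to constants in this signal model. We do not address whether a particular algorithm reaches the minimizer, or how far the ranges extend when the signs are independent.
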